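# Lower Bounds and a Sharp Asymptotic Threshold for Uniformly Improving Every Prediction of the Gaussian Sketch

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrinkage reduces the total prediction error of Gaussian-sketched least squares, but it can make individual predictions much worse. We study estimators that use only the sketched data and are *safe*: on every dataset, they estimate every linear function of the solution with no larger mean squared error than the classical sketch. Let the number of unknowns $d$ and the sketch size $m$ grow with $m/d\to\alpha>1$. We show that the achievable improvement has a sharp threshold at

$$\alpha_*=\frac{1}{1-2(\sqrt2-1)^{\sqrt2}}=2.353\ldots$$

For $\alpha<\alpha_*$, an explicit estimator reduces the mean squared error of every prediction by at least a fraction $\delta/(d+m\rho)$, where $\rho$ is the signal-to-noise ratio and $\delta>0$ depends only on $\alpha$. The best possible $\delta$ stays bounded as $d$ grows, and vanishes quadratically as $\alpha\uparrow\alpha_*$. For $\alpha>\alpha_*$, the improvement that a safe estimator can guarantee is exponentially small in $d$, even in total prediction error and even when $\rho$ is restricted to a fixed range $[\rho_0,3\rho_0]$ with $\rho_0>0$. For $m\ge3d$ and $d\ge4$, the classical sketch is the only safe estimator.

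## 1 Introduction

Let $A\in\mathbb R^{n\times d}$ have rank $d<n$, and let $y\in\mathbb R^n$. The least squares solution and its classical Gaussian sketch are

$$x_{LS}=\arg\min_x\|Ax-y\|^2,\qquad \hat x=\arg\min_x\|SAx-Sy\|^2,$$

where $S\in\mathbb R^{m\times n}$ has independent $\mathcal N(0,1/m)$ entries. Write $y^\perp=y-Ax_{LS}$ for the residual and $\rho=\|Ax_{LS}\|^2/\|y^\perp\|^2$ for the signal-to-noise ratio (SNR).

Sridhar, Pilanci and Özgür [1] treat $x_{LS}$ as a parameter to be estimated from $(SA,Sy)$. They apply James–Stein shrinkage to $\hat x$ and bound the resulting error in terms of $\rho$. They also ask how shrinkage generalizes. At a new point $q$, the relevant error is $\mathbb E(q^T(\tilde x-x_{LS}))^2$, and a small total error does not make this small for each $q$.

The loss at a single point can be large. Take $m/d\to\alpha$, $\|y^\perp\|=1$ and $\rho>0$ fixed. The shrinkage factor in [1] tends in probability to $1-1/(1+\alpha\rho)$. At $q=A^TAx_{LS}/\sqrt\rho$, the squared error of the shrunken solution therefore tends in probability to $\rho/(1+\alpha\rho)^2$. The classical sketch has mean squared error $1/(m-d-1)$ at the same point.

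We determine how far the classical sketch can be uniformly improved when no prediction may get worse.

### 1.1 Our Contributions

All results concern Gaussian sketches and estimators that are functions of $(SA,Sy)$.

Our main lower bound covers all safe estimators, with no assumption of unbiasedness, linearity or equivariance. When $m/d\to\alpha>\alpha_*$, it shows that they can guarantee only an exponentially small improvement. When $1<\alpha\le\alpha_*$, it bounds the improvement that remains possible. A separate finite-sample bound excludes every safe improvement when $m\ge3d$ and $d\ge4$.

We then construct an estimator that improves every prediction when $m/d\to\alpha\in(1,\alpha_*)$ and $d$ is large. It shrinks the coordinates of a QR factorization by different amounts and needs no knowledge of $A$ or of the SNR. Its guaranteed relative improvement has order $1/(d+m\rho)$. This is small, but the lower bound shows that its constant cannot be made to grow with $d$.

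### 1.2 Previous Works

The Gaussian sketch is equivalent to regression with a Gaussian design of unknown covariance. In that model, improvements in total prediction error go back to Stein [3] and Baranchik [4]. Dicker [5] studies optimal equivariant shrinkage, and Mourtada [6] determines the unrestricted minimax risk. Epperly and Webber [7] find the minimax embedding for sketch-and-solve. These results concern total error.

Efron and Morris [8] study the harm that James–Stein shrinkage [2] can do to individual coordinates. With a fixed design it cannot be removed, because each linear function of the least squares estimate is admissible [9, 10].

The closest earlier work is Brown's ancillarity paradox [11]. It improves the estimate of one coefficient, the intercept, when the other predictors are random with known mean zero. Spiess [12] similarly improves treatment coefficients when treatment is exogenous. Here the covariance is entirely unknown and one estimator must improve all linear functions. We know of no earlier sharp threshold over all estimators for this problem.

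Several tools are borrowed. James and Stein [2] used the triangular group for covariance estimation. Our estimator combines nested least squares fits, as in model averaging [13]. The lower bounds use Wishart integration by parts [14], Hunt–Stein averaging [15], Blyth's method [9], and a differential inequality in the manner of Hodges and Lehmann [10].

### 1.3 Organization

Section 2 defines the model and the margin of an estimator. Section 3 states the lower bounds. Section 4 presents the estimator and compares the bounds. Section 5 concludes, and Section 6 contains the proofs.

## 2 Background

### 2.1 Gaussian Sketches as a Regression Model

Throughout, $m\ge d+2$ and $y^\perp\ne0$. Put

$$X=\sqrt m\,SA,\quad Y=\sqrt m\,Sy,\quad W=X^TX,\quad \Omega=(A^TA)^{-1},\quad x=x_{LS},\quad \sigma=\|y^\perp\|.$$

For an estimator $\tilde x$, let $\operatorname{MSE}(\tilde x)=\mathbb E(\tilde x-x)(\tilde x-x)^T$. The next lemma is standard; see [1].

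**Lemma 1.** *The rows of $X$ are independent $\mathcal N(0,\Omega^{-1})$ vectors, and $Y\mid X\sim\mathcal N(Xx,\sigma^2I)$. Every triple $(\Omega,x,\sigma)$ with $\Omega\succ0$ and $\sigma>0$ arises from some $(A,y)$. Moreover,*

$$\operatorname{MSE}(\hat x)=\frac{\sigma^2}{m-d-1}\,\Omega .$$

### 2.2 Safe Estimators and Their Margin

An estimator $\tilde x(SA,Sy)$ has **margin** $\delta\ge0$ if

$$\operatorname{MSE}(\tilde x)\preceq\Big(1-\frac{\delta}{d+m\rho}\Big)\operatorname{MSE}(\hat x)\qquad\text{for all }(A,y).\tag{1}$$

It is **safe** if (1) holds with $\delta=0$. Let $\delta^*(m,d)$ be the supremum of the achievable margins.

The factor $1/(d+m\rho)$ has the same dependence on the SNR as the improvement in [1]. Because (1) is a matrix inequality, it applies to every coefficient, every row of $A$ and every distribution of test points.

## 3 Error Lower Bounds for Safe Estimators

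Both theorems remain valid if the estimator is also given $\|y^\perp\|$.

### 3.1 Lower Bound for Large Sketches

**Theorem 2.** *If $d\ge4$ and $m\ge3d$, every safe estimator equals $\hat x$ almost surely.*

### 3.2 A Sharp Asymptotic Lower Bound

For $D>1$ and $F\in[0,1]$, let $\psi_D(F)$ be the unique solution $\psi>\max(F,1-F)$ of

$$\frac{\psi^2}{(\psi-F)(\psi-1+F)}=D.$$

The left side decreases from $\infty$ to $1$ on that range. Define

$$\Lambda(D)=\int_0^1\frac{dF}{\psi_D(F)},\qquad L=\log\frac{\alpha}{\alpha-1}.$$

The function $\Lambda$ is smooth, has positive derivative, and maps $(1,\infty)$ onto $(0,\log4)$. For $\alpha>4/3$, define $D_\alpha$ by $\Lambda(D_\alpha)=L$.

We have $\psi_2(F)=1+\sqrt{F^2+(1-F)^2}$. Substituting $F=\sin\omega/u$, with $u=\sin\omega+\cos\omega$, gives

$$L_*:=\Lambda(2)=\int_0^{\pi/2}\frac{d\omega}{u(1+u)}=\sqrt2\log(1+\sqrt2)-\log2.\tag{2}$$

Thus $D_\alpha=2$ exactly at $\alpha_*=1/(1-e^{-L_*})$.

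**Theorem 3.** *Let $d\to\infty$ with $m/d\to\alpha>1$.*

*(a) If $\alpha>\alpha_*$, there is $\kappa>0$ such that the following holds for all large $d$. For every safe estimator and every $\rho_0>0$, some $(A,y)$ with $\rho_0\le\rho\le3\rho_0$ satisfies*

$$\mathbb E\|A(\tilde x-x_{LS})\|^2\ge\Big(\frac{d}{m-d-1}-\frac{e^{-\kappa d}}{\rho_0}\Big)\|y^\perp\|^2.$$

*In particular, $\delta^*(m,d)=O(de^{-\kappa d})$.*

*(b) If $4/3<\alpha\le\alpha_*$, then $\limsup\delta^*(m,d)\le(D_\alpha-2)^2/D_\alpha$.*

*(c) For every $\alpha>1$, $\limsup\delta^*(m,d)<\infty$.*

The number $D_\alpha$ plays the role that the dimension plays in the James–Stein theorem. It depends on the ratio $m/d$ and stays bounded as $d$ grows.

## 4 A Triangular Shrinkage Estimator

### 4.1 The Improved Estimator

Let $SA=QR$ be the thin QR factorization, with positive diagonal in $R$. Put $z=Q^TSy$, so that $\hat x=R^{-1}z$. For diagonal matrices $B=\operatorname{diag}(\beta_j)$ and $\Gamma=\operatorname{diag}(\gamma_j)$ and a constant $\eta>0$, define

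$$\hat x_{tri}=R^{-1}\Big(I-\frac{\eta\,\|SA\hat x-Sy\|^2}{(m-d)\,z^TBz}\,\Gamma\Big)z.\tag{3}$$

Given the classical QR solution and its residual norm, this takes $O(d^2)$ further operations.

Fix $1<\alpha<\alpha_*$, so that $L>L_*$. Let $k(\omega)=\vartheta(1+\sin\omega+\cos\omega)$, where $\vartheta\in(0,1)$ solves

$$\int_0^{\pi/2}\frac{d\omega}{k(\omega)+\sin2\omega}=L.\tag{4}$$

A solution exists because the integral equals $L_*$ at $\vartheta=1$ and diverges as $\vartheta\downarrow0$. On $0\le t\le L$, solve

$$\omega'=k(\omega)+\sin2\omega,\qquad s'=-s\cos2\omega,\qquad \omega(0)=0,\quad s(0)=1.$$

Then $\omega(L)=\pi/2$. The weights $\beta_j,\gamma_j$ are the values of

$$\beta=ks\cos\omega,\qquad \gamma=ks\sin\omega\qquad\text{at}\qquad t_j=-\log\Big(1-\frac{j}{\alpha d}\Big).\tag{5}$$

### 4.2 Upper Bound on Error

**Theorem 4.** *Let $d\to\infty$ with $m/d\to\alpha\in(1,\alpha_*)$. There are $\eta,\delta>0$, depending only on $\alpha$, such that $\hat x_{tri}$ has margin $\delta$ for all large $d$. For $2\le\alpha<\alpha_*$, one can take $\delta=C_1(\alpha_*-\alpha)^2$ with an absolute constant $C_1>0$.*

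### 4.3 Matching the Upper and Lower Bounds

**Corollary 5.** *Let $d\to\infty$ with $m/d\to\alpha>1$. If $\alpha<\alpha_*$, then $\delta^*(m,d)=\Theta(1)$. If $\alpha>\alpha_*$, it is exponentially small in $d$. For $2\le\alpha\le\alpha_*$ and absolute constants $C_1,C_2>0$,*

$$C_1(\alpha_*-\alpha)^2\le\liminf\delta^*(m,d)\le\limsup\delta^*(m,d)\le C_2(\alpha_*-\alpha)^2.$$

This follows from Theorems 3 and 4, since $D_\alpha$ is Lipschitz on $[2,\alpha_*]$.

## 5 Conclusion and Further Directions

For sketch sizes proportional to $d$ and below about $2.353\,d$, every prediction of the classical Gaussian sketch can be improved at once, with a margin of constant order. Above this threshold, a safe estimator can guarantee only an exponentially small gain.

We have not determined the exact limiting margin below the threshold. For $\alpha_*<\alpha<3$, our bounds do not exclude a safe estimator whose gain is exponentially small on some data, or is not uniform in $A$. Estimators that use $S$ or the unsketched data, and other sketch distributions, are also left open.

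## References

1. S. Sridhar, M. Pilanci and A. Özgür, "Lower bounds and a near-optimal shrinkage estimator for least squares using random projections," arXiv:2006.08160, 2020.
2. W. James and C. Stein, "Estimation with quadratic loss," *Proc. Fourth Berkeley Symposium*, 1961.
3. C. Stein, "Multiple regression," in *Contributions to Probability and Statistics*, Stanford, 1960.
4. A. J. Baranchik, "Inadmissibility of maximum likelihood estimators in some multiple regression problems with three or more independent variables," *Ann. Statist.* 1, 1973.
5. L. H. Dicker, "Optimal equivariant prediction for high-dimensional linear models with arbitrary predictor covariance," *Electron. J. Statist.* 7, 2013.
6. J. Mourtada, "Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices," *Ann. Statist.* 50, 2022.
7. E. N. Epperly and R. J. Webber, "Sharp analysis of sketched least squares and randomized low-rank approximation," arXiv:2605.19096, 2026.
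8. B. Efron and C. Morris, "Limiting the risk of Bayes and empirical Bayes estimators, Part II," *J. Amer. Statist. Assoc.* 67, 1972.
9. C. R. Blyth, "On minimax statistical decision procedures and their admissibility," *Ann. Math. Statist.* 22, 1951.
10. J. L. Hodges and E. L. Lehmann, "Some applications of the Cramér–Rao inequality," *Proc. Second Berkeley Symposium*, 1951.
11. L. D. Brown, "An ancillarity paradox which appears in multiple linear regression," *Ann. Statist.* 18, 1990.
12. J. Spiess, "Unbiased shrinkage estimation," arXiv:1708.06436, 2017.
13. B. E. Hansen, "Least squares model averaging," *Econometrica* 75, 2007.
14. L. R. Haff, "An identity for the Wishart distribution with applications," *J. Multivariate Anal.* 9, 1979.
15. J. V. Bondar and P. Milnes, "Amenability: a survey for statistical applications of Hunt–Stein and related conditions on groups," *Z. Wahrsch. Verw. Gebiete* 57, 1981.
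16. A. K. Gupta and D. K. Nagar, *Matrix Variate Distributions*, Chapman & Hall/CRC, 2000.

## 6 Proofs

### 6.1 Proof of Lemma 1 and Basic Identities

The rows of $\sqrt m\,S[A,y^\perp]$ are independent centered Gaussians with covariance $\operatorname{diag}(A^TA,\sigma^2)$. This gives the model. Since $n>d$, we can choose $A$ with any positive definite Gram matrix and $y^\perp$ of any length orthogonal to its columns. Finally, $\operatorname{Cov}(\hat x\mid X)=\sigma^2W^{-1}$ and $\mathbb EW^{-1}=\Omega/(m-d-1)$ [16]. ∎

For the lower bounds, fix $\sigma=1$ and a safe estimator. Define

$$g=\tilde x-\hat x,\quad e=\hat x-x,\quad b=\mathbb Eg,\quad K=-\mathbb E(ge^T+eg^T),\quad G=\operatorname{MSE}(\hat x)-\operatorname{MSE}(\tilde x).$$

Expanding the square and applying Cauchy–Schwarz gives

$$G\succeq0,\qquad K=\mathbb Egg^T+G\succeq bb^T+G,\qquad K\preceq4\operatorname{MSE}(\hat x).\tag{6}$$

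Given $W$, the law of the data does not depend on $\Omega$. It is an exponential family in $x$ with score $We$. Hence, for almost every $W$, the function $\bar g(x)=\mathbb E[g\mid W]$ is smooth and

$$\mathbb E[ge^T\mid W]=(\nabla\bar g)W^{-1}.\tag{7}$$

The density of $W$ is $\det(\Omega)^{m/2}e^{-\operatorname{tr}(\Omega W)/2}$ with respect to $\mu(dW)\propto\det(W)^{(m-d-1)/2}dW$. Write $\widehat H(W)=\int_{\Omega\succ0}H(\Omega)e^{-\operatorname{tr}(\Omega W)/2}d\Omega$. For a function $T$ of the data and $x$, and nonnegative or absolutely integrable integrands,

$$\int H(\Omega)\,\mathbb E[T]\,\det(\Omega)^{-m/2}d\Omega=\int\widehat H(W)\,\mathbb E[T\mid W]\,\mu(dW).\tag{8}$$

Let $\mathcal D$ be the symmetric matrix of derivatives for which $q^T\mathcal Du$ differentiates in $\Omega$ along $qu^T+uq^T$. When boundary terms vanish, $\widehat{\mathcal D_{ij}H}=W_{ij}\widehat H$.

### 6.2 Proof of Theorem 2

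Put $k=m-1$, $\nu=m-d+1$ and $f(\Omega)=\det(\Omega)^{k/2}\det(I+\Omega)^{-\nu/2}$. Extended by zero outside the positive cone, $f$ is $C^2$. Define a symmetric matrix $M_0(\Omega,x)$ by

$$q^TM_0q=\Big[(q^T\mathcal Dx)^2+\frac{(x^T\mathcal Dx)(q^T\mathcal Dq)}{d-2}\Big]f.$$

We first show that $M_0\succeq0$. Normalize $q^T\Omega^{-1}q=x^T\Omega^{-1}x=1$. With $J=(I+\Omega)^{-1}$, put $a=q^TJq$, $a'=x^TJx$, $u=q^T\Omega^{-1}x$ and $v=q^TJx$. Differentiation gives, with $\varsigma=d/(d-2)$,

$$\frac{q^TM_0q}{f}=\Big[\frac{(k-\nu a)(k-\nu a')}{d-2}-k+\nu aa'\Big]+\Big[(ku-\nu v)^2-\varsigma(ku^2-\nu v^2)\Big].$$

The first bracket is affine in each of $a,a'\in[0,1]$. Since $k-\nu=d-2$, it is nonnegative at all four corners. The second is a quadratic form with positive $v^2$ coefficient and determinant $k\nu\varsigma(d-2-\varsigma)$, which is nonnegative for $d\ge4$. Thus $M_0\succeq0$.

Let $\chi(s)=(1+s)^{-\eta}e^{-\epsilon s}$ with $\eta,\epsilon\in(0,1)$. The function $\chi(s)s^{-d/2}$ is a product of Laplace transforms of positive measures, so it equals $\int e^{-ts/2}\pi(dt)$ for a positive measure $\pi$. Set

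$$M(\Omega,x)=\int M_0(\Omega-txx^T,x)\,\pi(dt)\succeq0.$$

With $\xi=W^{1/2}x$, its transform is $\widehat M=\widehat f(W)\,W^{1/2}H(\xi)W^{1/2}$, where

$$H(\xi)=\chi(\|\xi\|^2)\|\xi\|^{-d}\Big(\xi\xi^T+\frac{\|\xi\|^2}{d-2}I\Big),\qquad \operatorname{div}H=2\frac{\chi'}{\chi}H\xi .$$

Both $H$ and its first derivatives are integrable.

The measure $\mu_0(dW)=\widehat f(W)\det(W)^{-1/2}\mu(dW)$ has total mass proportional to $\int\det(I+\Omega)^{-\nu/2}d\Omega$. This matrix beta integral is finite when $\nu>2d$ [16], that is, when $m\ge3d$.

Integrate $\operatorname{tr}(M\operatorname{MSE}(\tilde x))\le\operatorname{tr}(M\operatorname{MSE}(\hat x))$ against $\det(\Omega)^{-m/2}d\Omega\,dx$. By (8), the right side is finite. With $g_0=W^{1/2}g$, it follows that

$$\mathcal I=\iint\mathbb E[g_0^THg_0\mid W]\,d\xi\,\mu_0(dW)$$

is finite. Expand the square, use (7), and integrate by parts in $\xi$. This gives

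$$\mathcal I\le2\iint\mathbb E[g_0\mid W]^T\operatorname{div}H\,d\xi\,\mu_0(dW).$$

Cauchy–Schwarz and polar coordinates now yield

$$\mathcal I\le C_{m,d}\int_0^\infty\frac{\chi'(s)^2}{\chi(s)}\,s\,ds\le2C_{m,d}(\eta+\epsilon^\eta).$$

Let $\epsilon\downarrow0$ and then $\eta\downarrow0$. The matrix $H$ has a positive definite limit, so Fatou's lemma gives $g=0$ almost everywhere. ∎

### 6.3 Proof of Theorem 3

We first average over $A$, then construct test matrices that are positive outside an exponentially small set, and finally derive a scalar differential inequality.

Sequences are identified with diagonal matrices, and $a_{>j}=\sum_{i>j}a_i$. We write $\varphi_c$ for the density of $\mathcal N(0,c)$.

#### Step 1: Averaging over $A$

Write $\Omega=VV^T$ with $V$ upper triangular and positive on the diagonal. Put $\theta=V^{-1}x$, so that $\rho=\|\theta\|^2$. Let

$$f(V)=\prod_jV_{jj}^{\lambda_j},\qquad\lambda_j=m-2j-1.$$

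For fixed $q$, let $V(u)$ be the triangular factor of $I+qu^T+uq^T$. For a vector field $v$ and a symmetric matrix field $h$, define a vector $\mathcal L_1[v]$ and a symmetric matrix $\mathcal L_2[h]$ by

$$q^T\mathcal L_1[v](\theta)=\sum_i\partial_{u_i}\big[f(V)\,V\,v(V^{-1}\theta)\big]_i,$$

$$q^T\mathcal L_2[h](\theta)\,q=\sum_{i,j}\partial_{u_i}\partial_{u_j}\big[f(V)\,V\,h(V^{-1}\theta)\,V^T\big]_{ij}.$$

Here $V=V(u)$, and the derivatives are taken at $u=0$.

**Lemma 6.** *There are bounded functions $b(\theta),K(\theta),G(\theta)$, obtained as weak-$*$ limits of averages over $V$ of $V^{-1}b$, $V^{-1}KV^{-T}$ and $V^{-1}GV^{-T}$, with the following properties. Almost everywhere, $G\succeq0$ and $K\succeq bb^T+G$. For every symmetric Schwartz field $h$ and positive sequence $c$,*

$$\int\operatorname{tr}(\mathcal L_2[h]K)\,d\theta=2\int\mathcal L_1[\operatorname{div}h]^Tb\,d\theta,\tag{9}$$

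$$\int\varphi_c\operatorname{tr}K\,d\theta\le O(d^{-2})\sum_jc_j^{-1}.\tag{10}$$

*Proof.* Let $H(\Omega,x)$ be smooth and symmetric, compactly supported in $\Omega\succ0$ and Schwartz in $x$. The matrix $N_{ij}=\sum_{k,l}\mathcal D_{ik}\mathcal D_{jl}H_{kl}$ has transform $W\widehat HW$. By (7) and integration by parts in $x$,

$$-2\int\operatorname{tr}\big(W\widehat HW\,\mathbb E[ge^T\mid W]\big)dx=2\int(W\operatorname{div}\widehat H)^T\bar g\,dx.$$

The bounds (6) give the required integrability for almost every $W$. Applying (8), we obtain

$$\iint\big[\operatorname{tr}(NK)-2(\mathcal D\operatorname{div}H)^Tb\big]\det(\Omega)^{-m/2}d\Omega\,dx=0.\tag{11}$$

Since $d\Omega=2^d\prod_jV_{jj}^j\,dV$, we have

$$f(V)\det(\Omega)^{-m/2}d\Omega\,dx=2^d\prod_jV_{jj}^{-j}\,dV\,d\theta.$$

The measure in $V$ on the right is right Haar measure on the triangular group.

This group is solvable and hence amenable. It therefore has Reiter's property [15]: there are compactly supported probability densities $p_l$, relative to right Haar measure, with $\|p_l(\cdot\,T)-p_l\|_1\to0$ uniformly for $T$ in compact sets. Put $\chi_l(V)=\int p_l(VT)\psi(T)\,dT$, where $\psi$ is a fixed smooth compactly supported probability density relative to left Haar measure $dT$. Left-invariant derivatives of $\chi_l$ replace $\psi$ by a function of integral zero. Those of orders one and two thus tend to zero in $L^1$.

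Take $H=\chi_l(V)f(V)Vh(\theta)V^T$ in (11). The change of variables $(q,u)\mapsto(Vq,Vu)$ shows that

$$N=\chi_lf\,V^{-T}\mathcal L_2[h]V^{-1},\qquad \mathcal D\operatorname{div}H=\chi_lf\,V^{-T}\mathcal L_1[\operatorname{div}h],$$

up to terms containing these derivatives of $\chi_l$. By (6), $V^{-1}b$, $V^{-1}KV^{-T}$ and $V^{-1}GV^{-T}$ are uniformly bounded, so the extra terms contribute $o(1)$ as $l\to\infty$. A subsequence of the $\chi_l$-averages converges weak-$*$, giving (9). The matrix inequalities are convex and pass to the limit.

For (10), fix $V$ and change coordinates so that $\Omega=I$. By (7), Cauchy–Schwarz and $\mathbb E\|g\|^2\le\operatorname{tr}K$,

$$\int\varphi_c\operatorname{tr}K=2\int\mathbb E[g^TW^{-1}\nabla\varphi_c]\le2\Big(\int\varphi_c\operatorname{tr}K\Big)^{1/2}\Big(\|\mathbb EW^{-2}\|\sum_jc_j^{-1}\Big)^{1/2}.$$

Finally, $\mathbb EW^{-2}=\frac{m-1}{(m-d)(m-d-1)(m-d-3)}I=O(d^{-2})I$ [16]. Average over $V$ and pass to the limit. ∎

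From now on, $b,K,G$ denote these limits. The trace of $V^{-1}GV^{-T}$ before averaging is the reduction in total prediction error. Thus $\operatorname{tr}G(\theta)$ inherits every lower bound on that reduction that depends only on $\rho=\|\theta\|^2$. Likewise, margin $\delta$ implies

$$G(\theta)\succeq\frac{\delta\,I}{(m-d-1)(d+m\|\theta\|^2)}.\tag{12}$$

The operators $\mathcal L_1,\mathcal L_2$ commute with dilations of $\theta$. Hence the matrix inequalities in Lemma 6, (9) and (10) also hold, for each $t>0$, for

$$b^t(\theta)=\sqrt t\,b(\sqrt t\,\theta),\qquad K^t(\theta)=tK(\sqrt t\,\theta),\qquad G^t(\theta)=tG(\sqrt t\,\theta).$$

#### Step 2: The test matrices

Call $c$ a *step profile* if it has a bounded number of jumps and takes values in a fixed compact subset of $(0,\infty)$. Write $\varphi=\varphi_c$ and, for bounded sequences $a$ and $r$,

$$\zeta_j(a)=(m-j)^2a_j+2(m-j)a_{>j}-ma_{>0},\qquad \nu_j=(m-j)c_j+c_{>j},\qquad w_r=\frac{\mathcal L_1[\varphi\,r\theta]}{\varphi}.$$

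Implicit constants depend only on $\alpha$ and the stated bounds on the sequences.

**Lemma 7.** *Let $c$ be a step profile, $a$ a bounded sequence and $\epsilon\in(0,1)$. For all large $d$, there are a divergence-free symmetric Schwartz field $h_0$ and a set $\mathcal T$ on which*

$$\big|\|\theta\|^2-c_{>0}\big|\le\epsilon d,\qquad\big\|w_1-(\nu_j\theta_j/c_j)_j\big\|\le\epsilon d^{3/2},\tag{13}$$

$$\mathcal L_2[\varphi a+h_0]/\varphi\succeq\operatorname{diag}(\zeta_j(a))-\epsilon d^2I,\tag{14}$$

$$\mathcal L_2[\varphi\,\theta\theta^T+h_0]/\varphi\succeq w_1w_1^T+\operatorname{diag}\big(\zeta_j(c)-\nu_j^2/c_j\big)-\epsilon d^2I,\tag{15}$$

$$\big\|\mathcal L_2[a(\nabla^2\varphi)a]/\varphi-w_{a/c}w_{a/c}^T\big\|=O(d^2).\tag{16}$$

*There is also $\kappa>0$, depending on $\epsilon$, such that for each fixed $p$ and all large $d$,*

$$\sup_{t>0}\int_{\mathcal T^c}(d+\|\theta\|^2)^p(1+\operatorname{tr}K^t)\,\varphi\,d\theta\le e^{-\kappa d}.\tag{17}$$

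*Proof.* Put $\mu_0=1/c_1$ and $\mu_k=1/c_{k+1}-1/c_k$ for $1\le k<d$. The set $\mathcal J=\{k:\mu_k\ne0\}$ has bounded size and contains $0$. For $k\in\mathcal J$, define $r^{(k)}$ by the triangular system

$$(m-i-1)r_i+(rc)_{>i}/c_i=m\,\mathbf 1\{i>k\}.\tag{18}$$

These sequences are bounded by the discrete Grönwall inequality. For a small $\eta>0$, let $\mathcal T$ be the set on which

$$\Big|\sum_{j>i}r_j(\theta_j^2-c_j)\Big|\le\eta d\qquad\text{for all }0\le i<d\text{ and all }r\in\{1\}\cup\{r^{(k)}:k\in\mathcal J\}.$$

Fix $\theta\in\mathcal T$ and a unit vector $q$. Write $\langle\cdot,\cdot\rangle_k$ and $\|\cdot\|_k$ for the inner product and norm on coordinates greater than $k$. Put

$$\Delta=\max_{k\in\mathcal J}|\langle q,\theta\rangle_k|=O(\sqrt d).$$

*Derivatives of the weight.* Let $\Phi(u)=\log f(V)+\log\varphi(V^{-1}\theta)$. Let $\Omega_{>k}$ be the trailing principal block of $I+qu^T+uq^T$. With $\ell_0=m-3$ and $\ell_k=-2$ for $k\ge1$,

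$$\Phi=\tfrac12\sum_{k=0}^{d-1}\big[\ell_k\log\det\Omega_{>k}-\mu_k\langle\theta,\Omega_{>k}^{-1}\theta\rangle_k\big]+\text{const}.$$

Expanding at $u=0$ gives

$$(\nabla\Phi)_j=\lambda_jq_j+\theta_j\sum_{k<j}\mu_k\langle q,\theta\rangle_k,\tag{19}$$

$$u^T(\nabla^2\Phi)u=-\sum_k\ell_k\big(\|q\|_k^2\|u\|_k^2+\langle q,u\rangle_k^2\big)-\sum_k\mu_k\big\|\langle u,\theta\rangle_kq+\langle q,\theta\rangle_ku\big\|_k^2.\tag{20}$$

In particular, $\|\nabla\Phi\|$ and $\|\nabla^2\Phi\|$ are $O(d)$.

Put $E=qu^T+uq^T$. Then $V=I+V_1+V_2+O(\|u\|^3)$, where the upper triangular matrices $V_1,V_2$ solve $V_1+V_1^T=E$ and $V_2+V_2^T=-V_1V_1^T$. Their Frobenius norms are at most $2\|u\|$ and $4\|u\|^2$.

*The field $\varphi a$.* To second order, with $i\vee j=\max(i,j)$,

$$(VaV^T)_{ij}=a_i\delta_{ij}+E_{ij}a_{i\vee j}+\sum_{k>i\vee j}E_{ik}E_{jk}(a_k-a_{i\vee j}).$$

At $u=0$, its divergence has entries $q_j((j+1)a_j+a_{>j})$, and its double divergence is $\sum_jq_j^2\sum_{i<j}2i(a_j-a_i)$. From (20),

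$$\operatorname{tr}(a\nabla^2\Phi)=-\sum_jq_j^2\Big(ma_{>0}-2\sum_{i\le j}ia_i-2ja_{>j}\Big)+O(d+d^{3/2}\Delta).$$

Substitute these expressions and (19) into

$$q^T\mathcal L_2[\varphi a]q/\varphi=\nabla\Phi^Ta\nabla\Phi+\operatorname{tr}(a\nabla^2\Phi)+2\nabla\Phi^T\operatorname{div}(VaV^T)+\operatorname{div}\operatorname{div}(VaV^T).$$

Since $\lambda_j+j=m-j-1$, the result is

$$q^T\mathcal L_2[\varphi a]q/\varphi=\sum_j\zeta_j(a)q_j^2+O(d+d^{3/2}\Delta).\tag{21}$$

*The field $\varphi\,\theta\theta^T$.* Here the factors $V$ and $V^{-1}$ cancel outside $\varphi$. Thus

$$q^T\mathcal L_2[\varphi\,\theta\theta^T]q/\varphi=(q^Tw_1)^2+\theta^T(\nabla^2\Phi)\theta.$$

Use (20) with $u=\theta$, and discard the nonnegative terms $2\langle q,\theta\rangle_k^2$ for $k\ge1$. On $\mathcal T$, this gives

$$\theta^T(\nabla^2\Phi)\theta\ge-\sum_jq_j^2\sum_{k<j}\big(\ell_kc_{>k}+\mu_kc_{>k}^2\big)-O(\eta d^2+d^{3/2}\Delta).$$

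Summation by parts gives

$$\sum_{k<j}\mu_kc_{>k}^2=c_{>j}^2/c_j+2\sum_{k<j}c_{>k}+O(d).$$

The inner sum above is therefore $mc_{>0}+c_{>j}^2/c_j+O(d)$. Since $mc_{>0}+c_{>j}^2/c_j=\nu_j^2/c_j-\zeta_j(c)$,

$$q^T\mathcal L_2[\varphi\,\theta\theta^T]q/\varphi\ge(q^Tw_1)^2+\sum_j\big(\zeta_j(c)-\nu_j^2/c_j\big)q_j^2-O(d+\eta d^2+d^{3/2}\Delta).\tag{22}$$

*Other rank-one fields.* For bounded $r$, let $v(u)=VrV^{-1}\theta$. Then $q^Tw_r=v^T\nabla\Phi+\operatorname{div}v$, and

$$e^{-\Phi}\operatorname{div}\operatorname{div}(e^\Phi vv^T)=(q^Tw_r)^2+v^T(\nabla^2\Phi)v+2\nabla\Phi^T(\nabla v)v+2v^T\nabla\operatorname{div}v+\operatorname{tr}((\nabla v)^2).$$

The vector $v$ and its first two derivatives have operator norms $O(\sqrt d)$. Each of the last four terms is therefore $O(d^2)$. For $r=a/c$ we have $a(\nabla^2\varphi)a=\varphi[(r\theta)(r\theta)^T-r^2c]$. Together with (21), this proves (16).

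The expansion of $V$ also gives $\operatorname{div}v=\sum_iq_i\theta_i\sum_{j<i}(r_i-r_j)$. Combine this with (19). For each $r$ used to define $\mathcal T$,

$$q^Tw_r=\sum_iq_i\theta_i\big[(m-i-1)r_i+(rc)_{>i}/c_i\big]+O(\eta d\Delta).\tag{23}$$

Taking $r=1$ proves (13) for small $\eta$. By (18), $q^Tw_{r^{(k)}}=m\langle q,\theta\rangle_k+O(\eta d\Delta)$. For small $\eta$, it follows that $\sum_{k\in\mathcal J}(q^Tw_{r^{(k)}})^2\ge d^2\Delta^2/4$.

*The correction.* For bounded $r$, the field

$$h_r=rc\,(\nabla^2\varphi)\,rc-rc\operatorname{tr}(rc\,\nabla^2\varphi)$$

is divergence-free. Its last term is $\varphi\,T_r\,rc$, where $T_r=\sum_jr_j(\theta_j^2/c_j-1)$. For $r=r^{(k)}$, we have $T_r=O(\eta d)$ on $\mathcal T$, because $c$ has boundedly many jumps. The first two derivatives of $T_r(V^{-1}\theta)$ have operator norms $O(d)$. The product rule, (16) and (21) give

$$q^T\mathcal L_2[h_r]q/\varphi=(q^Tw_r)^2+O(d^2+\eta d^3).$$

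Set $h_0=(M/d)\sum_{k\in\mathcal J}h_{r^{(k)}}$. It adds at least $Md\Delta^2/4-M\,O(d+\eta d^2)$ to (21) and (22). For any $C$,

$$Md\Delta^2/4-Cd^{3/2}\Delta\ge-C^2d^2/M.$$

Choosing $M$ large, then $\eta$ small, then $d$ large proves (14) and (15).

*The complement.* The set $\mathcal T^c$ is a union of $O(d)$ events $\{T>\eta d\}$, where $T=\sum_jr_j(\theta_j^2-c_j)$ and $r$ is bounded. For small fixed $s>0$,

$$\mathbf 1\{T>\eta d\}\,e^{\|\theta\|^2/d}\varphi_c\le e^{-s\eta d+sT+\|\theta\|^2/d}\varphi_c\le e^{-s\eta d+O(s^2d+1)}\varphi_{c'},$$

where $1/c'_j=1/c_j-2sr_j-2/d$. Also, $(d+\|\theta\|^2)^p\le C_pd^pe^{\|\theta\|^2/d}$. Take $s$ to be a small multiple of $\eta$ and apply (10) to $K^t$ and $c'$. This proves (17). ∎

Let $h$ be a fixed linear combination of the fields in (14)–(16), and suppose $\mathcal L_2[h]\succeq\varphi\,w_rw_r^T$ on $\mathcal T$ for a bounded $r$. On all of $\mathbb R^d$, both $\|\mathcal L_2[h]\|/\varphi$ and $\|w_r\|^2$ are bounded by a fixed polynomial in $d+\|\theta\|^2$. Use $K^t\succeq b^t(b^t)^T+G^t$ on $\mathcal T$, and (17) on its complement. Then (9) and Jensen's inequality give, after decreasing $\kappa$,

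$$2\int\mathcal L_1[\operatorname{div}h]^Tb^t\ \ge\ \Big(\int\varphi\,w_r^Tb^t\Big)^2+\int_{\mathcal T}\operatorname{tr}(\mathcal L_2[h]G^t)-e^{-\kappa d}.\tag{24}$$

#### Step 3: A differential inequality

Take $D>1$ with $\Lambda(D)>L$. Solve

$$F'=\frac{\Lambda(D)}{L}\,\psi_D(F),\qquad F(0)=0.$$

Then $F(L)=1$ and $F'>\psi_D(F)$. Consider the positive function $c(t)=e^{2t}(F'-1+F)$, sampled at the points $t_j$ of (5). Riemann sums give, uniformly in $j$ and up to $o(1)$,

$$\frac{c_{>j}}m=e^t(1-F),\qquad\frac{\zeta_j(c)}{m^2}=F'-F,\qquad\frac{\nu_j^2}{m^2c_j}=\frac{F'^2}{F'-1+F}\qquad(t=t_j).$$

By the definition of $\psi_D$, there is $\kappa_1>0$ such that, for large $d$,

$$D\zeta_j(c)-\nu_j^2/c_j\ge2\kappa_1d^2\qquad\text{for all }j.$$

This remains true, with a smaller $\kappa_1$, after we replace $c(t)$ by a sufficiently close fixed step function. Apply Lemma 7 to this profile with $a=c$ and $D\epsilon\le\kappa_1$. The field $h=\varphi[(D-1)c+\theta\theta^T]+Dh_0$ satisfies, on $\mathcal T$,

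$$\mathcal L_2[h]/\varphi\succeq w_1w_1^T+\operatorname{diag}\big(D\zeta_j(c)-\nu_j^2/c_j\big)-D\epsilon d^2I\succeq w_1w_1^T+\kappa_1d^2I.\tag{25}$$

Define

$$P(t)=-\int\varphi\,w_1^Tb^t=-\int\mathcal L_1[\theta\varphi_{tc}]^Tb,\qquad \mathcal G(t)=\int_{\mathcal T}\operatorname{tr}(\mathcal L_2[h]G^t)\ge0.$$

Since $b$ is bounded, $P$ is smooth on $(0,\infty)$. Moreover,

$$\operatorname{div}h=\big(2-D+d-\theta^Tc^{-1}\theta\big)\theta\varphi=(2-D)\theta\varphi-2\,\partial_s(\theta\varphi_{sc})\big|_{s=1}.$$

Thus (24) becomes

$$4tP'(t)+2(D-2)P(t)\ge P(t)^2+\mathcal G(t)-e^{-\kappa d}\qquad\text{for all }t>0.\tag{26}$$

#### Step 4: Conclusion

**Part (a).** Since $\Lambda(2)>L$, we may take $D=2$. If $P(t)>e^{-\kappa d/2}$ at some point, (26) forces $P$ to blow up at a finite larger value of $\log t$. If $P(t)<-e^{-\kappa d/2}$, it forces blow-up at a finite smaller value. Hence $|P|\le e^{-\kappa d/2}$ everywhere. Integrating (26) gives

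$$\int_{t_0}^{2t_0}\mathcal G(t)\,\frac{dt}t\le9e^{-\kappa d/2}\qquad\text{for every }t_0>0.$$

Choose $t_0=\rho_0/(c_{>0}-\epsilon d)$, with $\epsilon$ small. By (13), $t\|\theta\|^2\in[\rho_0,3\rho_0]$ whenever $t\in[t_0,2t_0]$ and $\theta\in\mathcal T$.

Let $g_*$ be the infimum of the reduction in prediction error over instances with $\sigma=1$ and SNR in this range. By (25) and (17), $\mathcal G(t)\ge\kappa_1d^2t_0g_*/2$ on $[t_0,2t_0]$. Since $t_0$ has order $\rho_0/d$, we get $g_*<e^{-\kappa d/2}/\rho_0$ for large $d$. This is the claim, after renaming $\kappa$. For $\rho_0=1$, (12) gives $g_*\ge\delta d/((m-d-1)(d+3m))$, which bounds the margin.

**Part (b).** Take any $D>D_\alpha$. Completing the square in (26) gives

$$4tP'\ge(P-D+2)^2+\mathcal G-(D-2)^2-e^{-\kappa d}.$$

Since $P$ does not blow up, $\liminf_{t\to\infty}\mathcal G(t)\le(D-2)^2+e^{-\kappa d}$.

By (13) and (17), $\int_{\mathcal T}\varphi\|w_1\|^2\ge\sum_j\nu_j^2/c_j-O(\epsilon d^3)$. Direct summation gives $\sum_j\zeta_j(c)=m(m-d)c_{>0}+O(d^2)$. Taking traces in (25), we obtain

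$$\int_{\mathcal T}\operatorname{tr}\mathcal L_2[h]\ge Dm(m-d)c_{>0}-O(\epsilon d^3).$$

If the estimator has margin $\delta$, then (12) and (13) imply $\liminf_{t\to\infty}\mathcal G(t)\ge\delta(D-O(\epsilon))$. Let $d\to\infty$, then $\epsilon\downarrow0$, and then $D\downarrow D_\alpha$.

**Part (c).** Sampling $a(t)=2e^{3t}-e^{L+2t}$ at the points $t_j$ gives $\zeta_j(a)/m^2\to1$ uniformly. Replace $a$ by a step approximation with $\zeta_j(a)\ge m^2/2$. Fix $\tau_0>0$ such that $c=1+\tau a$ takes values in $[1/2,2]$ for $|\tau|\le\tau_0$.

Apply Lemma 7 to each such $c$, with $\epsilon=1/4$. For a sufficiently large constant $M$, the field $h=M(\varphi a+h_0)+a(\nabla^2\varphi)a$ satisfies

$$\mathcal L_2[h]/\varphi\succeq w_{a/c}w_{a/c}^T+d^2I\ \text{ on }\mathcal T,\qquad \operatorname{div}h=(M+2\partial_\tau)(a\nabla\varphi).$$

Put $P(\tau)=\int\mathcal L_1[a\nabla\varphi]^Tb=-\int\varphi\,w_{a/c}^Tb$. Use (24) with $t=1$, together with (12) and $\|\theta\|^2=O(d)$ on $\mathcal T$. For a constant $\kappa_2>0$,

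$$4P'\ge(P-M)^2+\kappa_2\delta-M^2-1\qquad\text{on }[-\tau_0,\tau_0].$$

If $s^2=\kappa_2\delta-M^2-1$ is positive, then $\arctan((P-M)/s)$ has derivative at least $s/4$. Hence $s\le2\pi/\tau_0$, which bounds $\delta$ independently of $d$. ∎

### 6.4 Proof of Theorem 4

Estimator (3) is unchanged when $(SA,Sy)$ is replaced by $(X,Y)$. It is equivariant under positive rescaling of $y$, and under $A\mapsto AV$ for upper triangular $V$ with positive diagonal. We may therefore assume $\Omega=I$, $\sigma=1$ and $x=\theta$, with $\|\theta\|^2=\rho$.

By the Bartlett decomposition [16], the entries of $R$ are independent, with $R_{jj}^2\sim\chi^2_{m-j+1}$ and standard normal entries above the diagonal. Also, $z=R\theta+w$ with $w\sim\mathcal N(0,I)$ independent of $R$. The residual sum of squares is an independent $\chi^2_{m-d}$ variable.

Fix a unit vector $q$, and put $p=R^{-T}q$ and $Z=z^TBz$. Gaussian integration by parts in $w$ shows that the reduction in mean squared error in direction $q$ is

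$$\mathcal G_q=2\eta\,\mathbb E\Big[\frac{p^T\Gamma p}{Z}-\frac{2(p^T\Gamma z)(p^TBz)}{Z^2}\Big]-\eta^2\Big(1+\frac2{m-d}\Big)\mathbb E\frac{(p^T\Gamma z)^2}{Z^2}.\tag{27}$$

We estimate these terms uniformly in $q$ and $\theta$.

**Means.** Let $\Pi_l$ project onto the first $l$ coordinates. The inverse Wishart mean gives $\mathbb E[R^{-1}\Pi_lR^{-T}]=\Pi_l/(m-l-1)$. Hence $\bar B=\mathbb E[R^TBR]$ and $\bar\Gamma=\mathbb E[R^{-1}\Gamma R^{-T}]$ are diagonal, with

$$\bar B_j=(m-j+1)\beta_j+\sum_{i<j}\beta_i,\qquad \bar\Gamma_j=\frac{\gamma_j}{m-j-1}+\sum_{i>j}\frac{\gamma_i}{(m-i-1)(m-i)}.$$

The equations defining the weights imply

$$(e^{-t}s\sin\omega)'=e^{-t}\beta,\qquad(e^ts\cos\omega)'=-e^t\gamma.$$

Using $\omega(0)=0$ and $\omega(L)=\pi/2$, we get, uniformly at $t=t_j$,

$$\bar B_j/m=e^{-t}(\beta+s\sin\omega)+o(1),\qquad m\bar\Gamma_j=e^t(\gamma+s\cos\omega)+o(1).$$

Both limits are bounded above and away from zero. With $u=\sin\omega+\cos\omega\ge1$,

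$$2(\beta+s\sin\omega)(\gamma+s\cos\omega)-(\beta+\gamma)^2=s^2(1+u-k)(k+u-1)\ge4s^2\vartheta(1-\vartheta).$$

Thus, for a constant $\kappa_3>0$ and all large $d$,

$$(\beta_j+\gamma_j)^2\le2(1-\epsilon_0)\bar B_j\bar\Gamma_j,\qquad\epsilon_0=\kappa_3(1-\vartheta).\tag{28}$$

**The denominator.** The mean $\bar Z=\theta^T\bar B\theta+\operatorname{tr}B$ has order $m(1+\rho)$. The variables $z_j^2$ and the residual sum of squares are independent, and their sum is $\|Y\|^2\sim(1+\rho)\chi_m^2$. Consequently, $\operatorname{Var}Z=O(m(1+\rho)^2)$.

Let $l=\lfloor d/2\rfloor$ and $v_l=1+\sum_{j>l}\theta_j^2$. The residual sum of squares from fitting the first $l$ columns has law $v_l\chi^2_{m-l}$. Independence gives, for $\tau>0$,

$$\mathbb E\exp\Big(-\frac\tau2\sum_{j\le l}z_j^2\Big)=\frac{(1+\tau v_l)^{(m-l)/2}}{(1+\tau(1+\rho))^{m/2}}\le(1+\tau(1+\rho))^{-l/2}.$$

The negative moments of $\sum_{j\le l}z_j^2$ are therefore at most those of $(1+\rho)\chi_l^2$. The weights $\beta_j$ are bounded away from zero for $j\le l$, so every fixed moment of $\bar Z/Z$ is bounded for large $d$. Together with the variance bound, this shows that $\bar Z/Z\to1$ in every fixed $L^r$, uniformly in $\theta$.

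**The numerators.** We have $\|p\|^2\sim1/\chi^2_{m-d+1}$, so $\|p^T\Gamma p\|_{L^2}=O(1/m)$.

For any $l\le d$, the vector $R^{-1}\Pi_lz$ is the least squares fit on the first $l$ columns, padded with zeros. Given those columns, its nonzero part is Gaussian with mean $(\theta_1,\dots,\theta_l)$ and covariance $v_l$ times their inverse Gram matrix. Hence

$$\|p^T\Pi_lz-q^T\Pi_l\theta\|_{L^4}=O\big(\sqrt{(1+\rho)/m}\big).$$

The weights have bounded total variation. Thus $B$ and $\Gamma$ are linear combinations of the $\Pi_l$ with bounded sums of absolute coefficients. The same estimate therefore holds with $B+\Gamma$ or $\Gamma$ in place of $\Pi_l$.

**Conclusion.** Apply $2ab\le(a+b)^2/2$ in (27), and then use the estimates above with Hölder's inequality:

$$\mathcal G_q\ge2\eta\Big[\frac{q^T\bar\Gamma q}{\bar Z}-\frac{(q^T(B+\Gamma)\theta)^2}{2\bar Z^2}\Big]-\eta^2\frac{(q^T\Gamma\theta)^2}{\bar Z^2}-\frac{o(1)}{m^2(1+\rho)}.$$

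By (28) and Cauchy–Schwarz,

$$(q^T(B+\Gamma)\theta)^2\le2(1-\epsilon_0)(q^T\bar\Gamma q)\,\bar Z.$$

There are therefore constants $\kappa_4,C>0$ such that

$$\mathcal G_q\ge\frac{2\kappa_4\epsilon_0\eta-C\eta^2-o(1)}{m^2(1+\rho)}.$$

Choose $\eta=\kappa_4\epsilon_0/C$. Since $(m-d-1)(d+m\rho)$ has order $m^2(1+\rho)$, this proves (1) with $\delta$ a positive multiple of $(1-\vartheta)^2$.

For $2\le\alpha<\alpha_*$, the number $\vartheta$ is bounded away from zero, so these constants can be chosen independently of $\alpha$. The denominator in (4) is at least $\vartheta u(1+u)$. By (2), this gives $\vartheta\le L_*/L$. Hence $1-\vartheta\ge(L-L_*)/L$, which is at least a constant multiple of $\alpha_*-\alpha$. ∎
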